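# Communication Complexity of Distributed Lyapunov Tests for Stability and Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to polylogarithmic factors, how many bits agents must exchange to decide whether a linear system is stable, when each holds some rows of the $n\times n$ system matrix. If stability comes with a solution of the discrete-time Lyapunov equation (DTLE) of norm at most $\tau$, the answer is $n\min\{n,\tau\}$. The lower bound holds for all randomized algorithms with unlimited interaction, although the output is one bit. A quantized simulation attains it over dynamic networks. For the Gramian test of controllability at condition number $\kappa$, the answer is $n\min\{n,\tau\sqrt\kappa\}$. The main tool is a lower bound on the local eigenvalue density of products of very small subsets of the unitary group.

## I. Introduction

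Distributed solvers for matrix equations are largely motivated by checking the stability or controllability of a system that no single agent knows [1]–[4]. Jiang, Zeng, Sun and Chen [1] gave a linearly convergent DTLE solver over time-varying graphs and used it as a controllability test. Their agents exchange $2n^2$ numbers per iteration, which is as much as the whole model. This raises the question of how much communication the test itself requires.

Known lower bounds do not answer it. Quadratic bounds for singularity hold for deterministic protocols [5] and over finite fields [6], [7]. For randomized protocols on integer matrices with short entries, Wang [8] recently proved a bound of order $n^{3/2}$, with no guarantee on conditioning. Quadratic bounds are also known for producing an exact solution of a linear system [9], and for producing an approximate null vector after one message [10]. For counting eigenvalues with a spectral gap, the randomized bound in [11] is linear in $n$. Sharp dependence on conditioning is known in oracle models [12]–[14], but agents can send arbitrary functions of their rows.

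The contributions are as follows.

- Deciding stability costs $n\min\{n,\tau\}$ bits, up to polylogarithmic factors, over the whole range of $\tau$. No algorithm substantially beats the better of simulating one trajectory and collecting the matrix.
- Deciding controllability costs $n\min\{n,\tau\sqrt\kappa\}$ bits, and deciding positive definiteness costs $n\min\{n,\sqrt\kappa\}$ bits, in the same sense. To our knowledge, no superlinear bound has been published for any of these three decisions with an inverse polynomial margin and unrestricted randomized protocols.
- Any two subsets of $\mathbb U(k)$ of measure $\exp(-k^2/\operatorname{polylog}k)$ contain many pairs whose difference has a singular value below $\operatorname{polylog}(k)/k$.

Section II describes the problems. Section III gives the algorithm and the results, Section IV proves them, and Section V concludes.

## II. Preliminaries & Problem Description

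### A. Mathematical Preliminaries

We write $A'$ for the transpose, $A^*$ for the adjoint, $\rho(A)$ for the spectral radius, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The Haar probability measure on the unitary group $\mathbb U(d)$ is $h$. The letters $c,C,c_0,C_0$ denote positive absolute constants. Information is measured in nats.

We use four published facts.

**(F1)** [15] If $F:\mathbb U(d)\to\mathbb R$ is $\Lambda$-Lipschitz for $\|\cdot\|_F$, then $h(F\ge\mathbb EF+x)\le e^{-c_0dx^2/\Lambda^2}$ for $x>0$.

**(F2)** [16] Let $\mu,\nu$ be probability measures on a compact metric space, and let $S^R$ be the closed $R$-neighborhood of $S$. If $\mu(S)\le\nu(S^R)+\epsilon$ for all closed $S$, then some coupling of $\mu$ and $\nu$ has distance greater than $R$ with probability at most $\epsilon$.

**(F3)** [17] Let $\mathcal P_p$ be the space of functions on $\mathbb U(d)$ that are homogeneous polynomials of degree $p$ in the entries, without conjugates. For $1\le p\le d/17$, every nonzero subspace of $\mathcal P_p$ invariant under right translations has dimension at least $16^p$. Indeed, its irreducible constituents are indexed by partitions of $p$, and the hook-content formula gives each a dimension of at least $(d-p)^p/p!$.

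**(F4)** [18] Uniformly for $C_0/k\le\alpha\le1$, the probability that a Haar matrix in $\mathbb U(k)$ has no eigenvalue $e^{i\theta}$ with $|\theta|\le\alpha$ is
$$\exp\big(k^2\ln\cos(\alpha/2)-\tfrac14\ln(k\sin(\alpha/2))+O(1)\big).$$

### B. Graph Theory and Communication Model

There are $m\le n$ agents. In each time slot they communicate over an undirected graph, and each agent knows its current neighbors. An active link carries one self-delimiting message in each direction, so saying nothing costs one bit.

**Assumption 1.** For a known integer $B$, the union of the graphs of any $B$ consecutive slots is connected.

Splitting the agents into two groups gives a two-party problem. The parties, Alice and Bob, each own at least $n/3$ rows under a fixed partition. A *protocol* is a finite binary tree of transmissions, with shared and private randomness and arbitrary measurable local computation. Its answer must be correct with probability at least $2/3$ on every admissible input. Its *cost* is the largest number of bits sent. The number of rounds is unrestricted.

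### C. DTLE Problem Description

As in [1], the DTLE is
$$AXA'-X+Q=0,\tag{1}$$
and each agent knows some rows of $A\in\mathbb R^{n\times n}$ and the corresponding columns of the symmetric matrix $Q$.

Call $A$ *$\tau$-stable* if (1) with $Q=I$ has a solution $0\prec X\preceq\tau I$. Every stable matrix is $\tau$-stable for some $\tau$. Since $X\succeq I$ and $AXA'\preceq(1-1/\tau)X$, such a matrix satisfies
$$\|A^t\|\le\sqrt\tau\,e^{-t/(2\tau)}.\tag{2}$$

For $\tau\ge2$ and $\kappa\ge8$, the following symbols denote the least cost of a protocol for three decisions.

- $\mathrm{STAB}(n,\tau)$: given $\|A\|\le2$, decide whether $A$ is $\tau$-stable or $\rho(A)\ge1$.
- $\mathrm{CTRL}(n,\tau,\kappa)$: given a $\tau$-stable $A$ and $Q\succeq0$ whose Gramian $X$ in (1) satisfies $X\preceq I$, decide whether $\lambda_{\min}(X)\ge1/\kappa$ or $\lambda_{\min}(X)\le1/(2\kappa)$.
- $\mathrm{DEF}(n,\kappa)$: given a row-partitioned symmetric $H$ with $\|H\|\le1$, decide whether $\lambda_{\min}(H)\ge1/\kappa$ or $\lambda_{\min}(H)\le-1/\kappa$.

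In each case one of the two alternatives is promised.

## III. Distributed Test Design

### A. Problem Reformulation

All three decisions contain one problem about unitary matrices. For a sufficiently large integer $k$, set
$$\ell=\lceil\ln^2k\rceil,\qquad J=\lfloor k/\ell^9\rfloor,\qquad \eta=2\pi/J,\qquad L=k^2/\ell^{23}.\tag{3}$$
A pair of unitary matrices $(U,V)$ is *near* if $\sigma_{\min}(U-V)\le\eta$, and *far* if $\sigma_{\min}(U-V)\ge12\eta$. Note that $\sigma_{\min}(U-V)$ is the distance from $1$ to the spectrum of $U^*V$.

For $U,V\in\mathbb U(k)$, define
$$A(U,V)=\begin{bmatrix}0&M_U\\M_V&0\end{bmatrix},\quad
M_U=e^{-\eta}\begin{bmatrix}\cosh(3\eta)U^*&\sinh(3\eta)I\\ \sinh(3\eta)U^*&\cosh(3\eta)I\end{bmatrix},\quad
M_V=\begin{bmatrix}V&0\\0&I\end{bmatrix}.\tag{4}$$
This system weakly couples every mode of $U^*V$ to a mode at frequency zero. We will show that resonance makes it unstable for near pairs, while damping makes it stable for far pairs.

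### B. Distributed Algorithm

Let $T=\lceil\tau\ln(64n\tau)\rceil$ and $\xi=1/(8\sqrt\tau\,T)$. The agents draw $x_0$ uniformly from $\{\pm1\}^n$ and compute
$$x_{t+1}=Ax_t+\xi_t,\qquad\|\xi_t\|\le\xi,\qquad 0\le t<T,\tag{5}$$
where $\xi_t$ is a rounding error. Each agent produces its own block of $x_t$. During the next $mB$ slots, every agent forwards each block it holds once to each neighbor it meets.

A run reports instability as soon as $\|x_t\|>2\sqrt{n\tau}$, or at the end if $\|x_T\|>1/4$. The agents answer "stable" if none of six independent runs reports instability.

If $\tau>n$, the agents instead circulate the initial vectors and a rounded matrix within $\xi/(2\sqrt{n\tau})$ of $A$. They then iterate locally, which again has the form (5).

### C. Communication Properties

The first theorem is the source of the lower bounds.

**Theorem 1.** Let $k$ be sufficiently large, and let $U,V$ be independent Haar matrices in $\mathbb U(k)$. For all measurable $f,g:\mathbb U(k)\to[0,1]$,
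$$\mathbb E\big[f(U)g(V)\mathbf 1_{(U,V)\text{ near}}\big]\ \ge\ \frac1k\,\mathbb Ef\,\mathbb Eg-e^{-L}.$$

**Remark 1.** For much larger sets, products are known to mix in the group [19]. Mixing fails already at measure $e^{-Ck}$, since both sets may approximately prescribe a column. Theorem 1 applies down to measure $e^{-k^2/\operatorname{polylog}k}$. This is nearly the limit, because small spectral-norm balls around $I$ and $-I$ have measure $e^{-Ck^2}$ and form no near pair.

The main result follows.

**Theorem 2.** If $s=\min\{n,\tau\}$ exceeds an absolute constant, then
$$c\,\frac{ns}{\ln^{84}s}\ \le\ \mathrm{STAB}(n,\tau)\ \le\ C\,ns\ln^2(n\tau).$$
The lower bound also holds for the expected number of bits under a fixed distribution on $\tau$-stable matrices.

**Theorem 3.** Both $\mathrm{CTRL}(n,\tau,\kappa)$ with $s=\min\{n,\tau\sqrt\kappa\}$, and $\mathrm{DEF}(n,\kappa)$ with $s=\min\{n,\sqrt\kappa\}$, are at least $c\,ns/\ln^{84}s$ once $s$ exceeds an absolute constant. They are at most $Cns\ln^3(n\tau\kappa)$ and $Cns\ln^2(n\kappa)$, respectively.

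**Corollary 1.** Let $s=\min\{n,\tau\}$ be as in Theorem 2.

(i) Under Assumption 1, algorithm (5) decides stability with $O((n+mB)s\ln^2(n\tau))$ bits per link.

(ii) On every graph sequence, every stability test must in the worst case send $c\,ns/\ln^{84}s$ bits across any given cut with at least $n/3$ rows on each side.

(iii) On a fixed path with equal row blocks and $3\mid m$, the optimal total communication is $mns$, up to factors polylogarithmic in $n\tau$.

Algorithm (5) may call an unstable system stable, with a probability that repetition makes small. Excluding this error entirely removes the saving.

**Proposition 1.** For $\tau\ge5$ and large $n$, a protocol for the stability problem that never calls an unstable system stable costs at least $cn^2$ bits.

**Remark 2.** The bound on $\mathrm{DEF}$ applies to estimating an extreme eigenvalue when no eigenvector is requested. All the lower bounds also apply to the product of passes and memory for algorithms that read the rows as a stream.

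## IV. Theoretical Proof

Throughout, $k$ exceeds a sufficiently large absolute constant.

### A. Proof of Theorem 1

We first treat distributions that look like Haar measure to a few matrix–vector products. We then show that a worst counterexample to the theorem must be of this kind.

Let $k/2\le d\le k$, $\delta=\ell^{-3}$ and $R^2=k/\ell^{22}$. The parameters (3), and hence the meaning of "near", stay fixed as $d$ varies.

A *word of length $p\ge1$* is $\omega(U)=UC_1U\cdots C_{p-1}U$, where the $C_i$ are fixed and $\|C_i\|\le1$. It is *short* if $p\le\ell$. A *word event* is a set
$$Z=\{U:|w^*\omega(U)v|>\delta/8\},$$
where $\omega$ is short and $v,w$ are unit vectors. The function $w^*\omega(U)v$ is $\ell$-Lipschitz. Its Haar mean is zero, by invariance under scalar phases. Since $d\delta^2/\ell^2\ge J\ell/2$, (F1) gives
$$h(Z)\le4e^{-c_0d\delta^2/(256\ell^2)}\le e^{-23J}.\tag{6}$$

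Call a probability measure $\mu$ on $\mathbb U(d)$ *regular* if $\mu\le e^{2L}h$ and $\mu(Z)\le e^{-20J}$ for every word event $Z$. Haar measure is regular. If the law of $U$ is regular, so is the law of $U^*$.

**Lemma 1.** Let $U$ have a regular law.

(i) One can write $U=O+\Delta$, where $O$ is Haar and $\Pr(\|\Delta\|_F>R)\le e^{-11J}$.

(ii) Every fixed $D$ with $\|D\|\le2$ and $\|D\|_F\le R$ has a factorization $D=D_1D_2$ with $\|D_i\|\le\sqrt2$ such that, for every short word $\omega$,
$$\Pr(\|D_2\omega(U)D_1\|>\delta)\le e^{-11J}.$$

*Proof.* (i) Let $\mu$ be the law of $U$ and let $S$ be closed and nonempty. Apply (F1) to the distance from $S$ and to its negative, according to whether the mean distance is below or above $R/2$. This gives $\min\{h(S),1-h(S^R)\}\le e^{-c_0dR^2/4}$. Since $dR^2\ge L\ell/2$,
$$\mu(S)-h(S^R)\le\min\{e^{2L}h(S),\,1-h(S^R)\}\le e^{2L-c_0L\ell/8}\le e^{-11J}.$$
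Now apply (F2).

(ii) Take a singular value decomposition $D=P\Sigma W^*$, and put $D_1=P\Sigma^{1/2}$ and $D_2=\Sigma^{1/2}W^*$. At most $4096R^2/\delta^4\le J$ singular values exceed $\delta^2/64$. Let $P_1,W_1$ consist of the corresponding columns. Splitting $\Sigma^{1/2}$ at this threshold gives
$$\|D_2\omega(U)D_1\|\le2\|W_1^*\omega(U)P_1\|+2\sqrt2\,\delta/8.$$
The unit sphere in complex dimension at most $J$ has a $1/4$-net of size at most $9^{2J}$. The norm of a matrix is at most twice the largest modulus of its bilinear form on pairs of net points. Thus $\|W_1^*\omega(U)P_1\|\le\delta/4$, except with probability $9^{4J}e^{-20J}\le e^{-11J}$. $\square$

The next lemma is the multiplicity argument used by Gowers for quasirandom groups [20].

**Lemma 2.** Let $O,\tilde O$ be independent Haar matrices, and let $\phi\in\mathcal P_p$ with $1\le p\le d/17$. For all $a,b\in L^2(h)$,
$$|\mathbb E\,a(O)b(\tilde O)\phi(O\tilde O)|\le4^{-p}\|a\|_2\|b\|_2\|\phi\|_2.$$

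*Proof.* The integral operator $\mathcal T$ with kernel $\phi(O\tilde O)$ has Hilbert–Schmidt norm $\|\phi\|_2$ and range in $\mathcal P_p$. The operator $\mathcal T\mathcal T^*$ commutes with right translations. By (F3), each of its nonzero eigenvalues has multiplicity at least $16^p$. Hence $16^p\|\mathcal T\|^2\le\|\phi\|_2^2$. $\square$

**Lemma 3.** If $U,V$ are independent and have regular laws, then
$$\sum_{j=1}^J|\mathbb E\operatorname{tr}(UV)^j|\le d/10.$$

*Proof.* Use Lemma 1(i) independently for the two matrices, writing $U=O+\Delta$ and $V=\tilde O+\tilde\Delta$. Always $\|\Delta\|,\|\tilde\Delta\|\le2$.

We have $\mathbb E\operatorname{tr}(OV)^j=0$ by phase invariance. Telescoping therefore gives
$$|\mathbb E\operatorname{tr}(UV)^j|\le j\sqrt d\,\mathbb E\|\Delta\|_F\le2j\sqrt k\,R.$$
So the indices $j<\ell^2$ contribute at most $k/\ell^7$. It suffices to bound each remaining summand by $1$.

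Fix $\ell^2\le j\le J$ and put $t=\lceil2j/\ell\rceil$, so that $2\ell\le t\le3j/\ell$. Expand the trace in two stages.

1. Going from left to right, split each factor $U$ into $O+\Delta$. Stop splitting a term once it contains $t$ factors $\Delta$. Stopped terms are of *type I*.
2. In every other term, split the factors $V$ into $\tilde O+\tilde\Delta$ in the same way, stopping at $4t$ factors $\tilde\Delta$. Stopped terms are of *type II*, and the rest are of *type III*.

The first stage produces at most $(ej/t)^t\le(2\ell)^t$ terms. The second produces at most $(ej/4t)^{4t}\le\ell^{4t}$ from each. In all there are at most $(2\ell^5)^t$ terms, each of modulus at most $2^{5t}d$.

*Type I.* By cyclicity, such a term is $\operatorname{tr}(\Delta\omega_1\cdots\Delta\omega_t)$. Conditionally on $(O,\Delta)$, the $\omega_i$ are words in $V$ of total length $j$. At most $j/\ell\le t/2$ of them are not short.

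If $\|\Delta\|_F\le R$, factor $\Delta=D_1D_2$ by Lemma 1(ii), so that the term equals $\operatorname{tr}\prod_i(D_2\omega_iD_1)$. Its modulus is at most $d\,2^t\delta^{t/2}$, outside an exceptional event of probability at most $(t+1)e^{-11J}$. These bounds sum to at most $d(4/\sqrt\ell)^t$.

*Type II.* Such a term is $\operatorname{tr}(\tilde\Delta\omega_1\cdots\tilde\Delta\omega_{4t})$. Fewer than $t$ of the $\omega_i$ contain $\Delta$. Conditionally on $(\tilde O,\tilde\Delta)$, the others are words in the Haar matrix $O$, and at least $2t$ of them are short.

The same argument bounds the term by $d\,2^{5t}\delta^{2t}$, outside an exceptional event of probability at most $(4t+1)e^{-11J}$. These bounds sum to at most $d(64/\ell)^t$.

The exceptional events of both types contribute at most $d(64\ell^5)^te^{-10J}\le de^{-9J}$ to the expectation.

*Type III.* The term is the trace of a product of $j$ pairs of factors, and all but at most $5t$ pairs equal $O\tilde O$. Expand each other pair $FG$ as $\sum_{x,y,z}F_{xy}G_{yz}e_xe_z^*$. The term becomes a sum of at most $d^{15t}$ expressions $a\,b\,\phi(O\tilde O)$, where

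- $a$ depends only on $(O,\Delta)$, and $|a|\le2^t$;
- $b$ depends only on $(\tilde O,\tilde\Delta)$, and $|b|\le2^{4t}$;
- $\phi\in\mathcal P_p$ is deterministic, with $j-5t\le p\le j$ and $|\phi|\le d$.

By independence, $a$ and $b$ may be replaced in the expectation by $\mathbb E[a\mid O]$ and $\mathbb E[b\mid\tilde O]$. Lemma 2 bounds the total contribution of type III by
$$(2\ell^5)^t\,d^{15t}\,2^{5t}\,4^{5t-j}\,d\le d\,2^{-j}.$$
The last inequality uses $t\ln k\le3j/\ln k$.

Each of the four contributions is at most $d\,2^{-2\ell}$, so their sum is at most $1$. $\square$

**Lemma 4.** If $U,V$ are independent and have regular laws, then $(U,V)$ is near with probability at least $1/k$.

*Proof.* On the unit circle, let
$$q(z)=\sqrt{2/J}\sum_{a=1}^{J-1}\sin(\pi a/J)z^a,\qquad \Psi(z)=\Big(1-\frac{|1-z|^2}{\eta^2}\Big)|q(z)|^2.$$
We have $\|q\|_2=1$, $|q|^2\le J$ and $\|(1-z)q\|_2^2=2-2\cos(\pi/J)\le\eta^2/4$. Thus $\Psi$ has degree less than $J$, mean at least $3/4$, and Fourier coefficients of modulus at most $5/4$. Also $\Psi(z)\le J\mathbf 1_{|1-z|\le\eta}$. Lemma 3, applied to $U^*$ and $V$, yields
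$$dJ\Pr(\text{near})\ge\mathbb E\operatorname{tr}\Psi(U^*V)\ge\frac{3d}4-\frac52\cdot\frac d{10}=\frac d2.$$
Finally, $2J\le k$. $\square$

The next lemma says that revealing a few columns leaves a smaller copy of the same problem. It is a unitary counterpart of the Wishart reduction in [12].

**Lemma 5.** Let $U,V$ be independent, each uniform among the matrices in $\mathbb U(d)$ with its own prescribed values on the same $\ell$ orthonormal vectors. Then one of the following holds.

- The matrix $U-V$ is always singular.
- There are independent Haar matrices $\hat U,\hat V\in\mathbb U(d-\ell)$ such that $U$ is a function of $\hat U$, $V$ is a function of $\hat V$, and $\sigma_{\min}(U-V)\le\sigma_{\min}(\hat U-\hat V)$.

*Proof.* After a change of basis in the domain, $U=[F,\ P\hat U]$ and $V=[G,\ W\hat V]$. Here $[F,P]$ and $[G,W]$ are fixed unitary matrices, and $\hat U,\hat V$ are independent and Haar.

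The space $\mathcal Y=\{y:F^*y=G^*y\}$ has dimension at least $d-\ell$, and $\|P^*y\|=\|W^*y\|$ on it. If $P^*y=0$ for some nonzero $y\in\mathcal Y$, then $y^*(U-V)=0$ always.

Otherwise $P^*$ maps $\mathcal Y$ bijectively onto $\mathbb C^{d-\ell}$, and $W^*y=\Theta P^*y$ on $\mathcal Y$ for a fixed unitary $\Theta$. Replacing $(W,\hat V)$ by $(W\Theta,\Theta^*\hat V)$, we may assume $\Theta=I$. For $y\in\mathcal Y$ we then have
$$\|y^*(U-V)\|=\|(P^*y)^*(\hat U-\hat V)\|,\qquad\|y\|\ge\|P^*y\|.$$
The inequality between the singular values follows. $\square$

Passing to a pseudorandom part of a rectangle is familiar from lifting theorems [21]. Here an extremal choice accomplishes it.

**Proof of Theorem 1.** For $f,g:\mathbb U(d)\to[0,1]$ and independent Haar $U,V$, put
$$\beta_d(f,g)=\mathbb E\big[f(U)g(V)(1/k-\mathbf 1_{\rm near})\big].$$
Let $\varepsilon_d\in[0,1]$ be the least nonnegative number such that $\beta_d(f,g)\le\varepsilon_d\sqrt{\mathbb Ef\,\mathbb Eg}$ for all $f,g$. It suffices to show $\varepsilon_k\le e^{-L}$. Suppose not.

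Starting from $d=k$, replace $d$ by $d-\ell$ as long as $\varepsilon_{d-\ell}>e^J\varepsilon_d$. There are at most $L/J$ replacements, and $\ell L/J\le k/4$. We therefore reach $d\ge k/2$ with
$$\varepsilon_d>e^{-L},\qquad\varepsilon_{d-\ell}\le e^J\varepsilon_d.\tag{7}$$

Some nonzero pair $f,g$ attains $\varepsilon_d$. Indeed, the $[0,1]$-valued functions form a weakly compact subset of $L^2(h)$, and $\beta_d$ is given by a compact operator. The bound $\beta_d\le\mathbb Ef\,\mathbb Eg$ keeps the means of a maximizing sequence away from zero.

The same bound gives $\mathbb Ef\,\mathbb Eg\ge\varepsilon_d^2\ge e^{-2L}$. Hence the probability measures $\mu=fh/\mathbb Ef$ and $\nu=gh/\mathbb Eg$ are at most $e^{2L}h$. We claim that they are regular.

Let $Z$ be a word event. Applying the definition of $\varepsilon_d$ to $f\mathbf 1_{Z^c}$ and subtracting gives
$$\beta_d(f\mathbf 1_Z,g)\ge\varepsilon_d\big(1-\sqrt{1-\mu(Z)}\big)\sqrt{\mathbb Ef\,\mathbb Eg}\ge\tfrac12\varepsilon_d\,\mu(Z)\sqrt{\mathbb Ef\,\mathbb Eg}.\tag{8}$$

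Membership in $Z$ is determined by at most $\ell$ adaptive products with $U$. By Gram–Schmidt and padding, we may take these to be $Uu_1,\dots,Uu_\ell$, where the $u_i$ are orthonormal and each depends only on earlier answers. Let $\mathcal F$ be generated by all the vectors $u_i,Uu_i,Vu_i$.

By Haar invariance, applied one product at a time, the conditional law of $(U,V)$ given $\mathcal F$ is as in Lemma 5. Write $\bar f=\mathbb E[f(U)\mid\mathcal F]$ and $\bar g=\mathbb E[g(V)\mid\mathcal F]$. In both cases of that lemma,
$$\mathbb E\big[f(U)g(V)(1/k-\mathbf 1_{\rm near})\mid\mathcal F\big]\le\varepsilon_{d-\ell}\sqrt{\bar f\bar g}.$$
Multiply by $\mathbf 1_Z(U)$, take expectations and apply Cauchy–Schwarz. Since $U$ and $V$ are independent,
$$\beta_d(f\mathbf 1_Z,g)\le\varepsilon_{d-\ell}\sqrt{\mathbb E[\mathbf 1_Z\bar f]\,\mathbb E[\mathbf 1_Z\bar g]}=\varepsilon_{d-\ell}\sqrt{\mu(Z)h(Z)}\sqrt{\mathbb Ef\,\mathbb Eg}.\tag{9}$$

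Combining (6)–(9) gives $\mu(Z)\le4e^{2J}h(Z)\le e^{-20J}$. Thus $\mu$ is regular, and by symmetry so is $\nu$. Lemma 4 now gives $\beta_d(f,g)\le0$, contradicting (7). $\square$

### B. Proof of Theorem 2

The next lemma combines the corruption method [22] with the information-theoretic direct sum argument [23], [24].

**Lemma 6.** Alice holds $U_1,\dots,U_N\in\mathbb U(k)$, and Bob holds $V_1,\dots,V_N\in\mathbb U(k)$. Suppose a protocol accepts when all pairs are far and rejects when some pair is near, with error at most $1/3$. Let $\nu$ be the law of two independent Haar matrices conditioned to be far. Then the expected number $b$ of bits sent under $\nu^N$ is at least $cNk^2/\ell^{42}$.

*Proof.* By (F4) with $\alpha=20\eta$, a Haar pair is far with probability
$$p_0\ge e^{-C\ell^{18}}\ge e^{-\ell^{19}}.$$
A majority of $O(\ell^{19})$ repetitions has error at most $p_0/(10k)$ and expected length $b'\le C\ell^{19}b$. Suppose, for a contradiction, that $b'\le NL/20$.

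*Reduction to one pair.* Given $(U,V)$, the parties place it in a shared uniformly random position $i$. They sample $U_{<i}$ and $V_{>i}$ publicly from the marginals of $\nu$. Alice privately samples $U_{>i}$ given $V_{>i}$, and Bob privately samples $V_{<i}$ given $U_{<i}$, according to $\nu$. They then run the repeated protocol. All other pairs are far, so this distinguishes far from near with error at most $p_0/(10k)$.

Let $\Pi_0$ be the bits sent, and let $\Pi$ consist of $\Pi_0$ and all public randomness. For $(U,V)\sim\nu$, with conditioning on the protocol's shared coins understood,
$$\mathrm I(\Pi;U\mid V)=\frac1N\sum_i\mathrm I(\Pi_0;U_i\mid U_{<i},V_{\ge i})\le\frac1N\sum_i\mathrm I(\Pi_0;U_i\mid U_{<i},V_1,\dots,V_N)\le\frac{b'}N.$$
The first inequality holds because $U_i$ and $V_{<i}$ are independent given $(U_{<i},V_{\ge i})$. The second follows from the chain rule, since the entropy of $\Pi_0$ is at most its expected length.

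Symmetrically, $\mathrm I(\Pi;V\mid U)\le b'/N$. Also $\mathrm I(U;V)\le\ln(1/p_0)$. Hence
$$\mathrm I(\Pi;U,V)\le\mathrm I(\Pi;U\mid V)+\mathrm I(\Pi;V\mid U)+\mathrm I(U;V)\le2b'/N+\ell^{19}.$$

*Passing to independent inputs.* Let $P_0$ and $P_1$ be the laws of $(U,V,\Pi)$ for independent Haar inputs and for inputs from $\nu$, respectively. Then $P_1\le P_0/p_0$. Under $P_0$, the inputs remain independent given $\Pi$, with densities $f_\Pi,g_\Pi$ relative to $h$. Bayes' rule gives
$$\mathbb E_1\ln\big(f_\Pi(U)g_\Pi(V)\big)=\mathrm I(\Pi;U,V)+D_{\rm KL}(P_1^\Pi\|P_0^\Pi)\le2b'/N+2\ell^{19}.$$

Moreover, $\mathbb E_1[1/f_\Pi(U)]\le\mathbb E_0[1/f_\Pi(U)]/p_0\le1/p_0$. By Jensen's inequality, the negative part of $\ln f_\Pi(U)$ has $P_1$-mean at most $\ln(1+1/p_0)$. The same holds for $g_\Pi$. Therefore
$$\mathbb E_1[\ln^+f_\Pi(U)+\ln^+g_\Pi(V)]\le2b'/N+5\ell^{19}\le L/8.$$

Let $\mathcal E$ be the event that the protocol accepts and $f_\Pi(U),g_\Pi(V)\le e^{L/4}$. Markov's inequality and the error bound give $P_1(\mathcal E)\ge1/4$. Hence $P_0(\mathcal E)\ge p_0/4$.

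For each accepting $\Pi$, apply Theorem 1 to $e^{-L/4}f_\Pi\mathbf 1_{f_\Pi\le e^{L/4}}$ and the corresponding truncation of $g_\Pi$. Averaging over $\Pi$ gives
$$P_0(\mathcal E\cap\text{near})\ge\frac{P_0(\mathcal E)}k-e^{-L/2}>\frac{p_0}{10k}.$$
This contradicts the error bound on near pairs. Thus $b'>NL/20$, and the lemma follows. $\square$

**Lemma 7.** The matrix $A=A(U,V)$ in (4) has norm $e^{2\eta}$. If $(U,V)$ is far, then $\|A^t\|\le3e^{-\eta t/2}$ for all $t\ge0$. If $(U,V)$ is near, then $\rho(A)\ge e^{\eta/2}$.

*Proof.* The matrix $M_V$ is unitary and $\|M_U\|=e^{2\eta}$, which gives the norm. Also, $A^2$ is unitarily equivalent to two copies of $M_UM_V$.

Put $\beta=3\eta$, and write the eigenvalues of $U^*V$ as $w=e^{2i\varphi}$ with $|\varphi|\le\pi/2$. Then $|1-w|=2|\sin\varphi|$. Diagonalizing $U^*V$ splits $M_UM_V$ into blocks $e^{-\eta}e^{i\varphi}S$, where
$$S=\begin{bmatrix}e^{i\varphi}\cosh\beta&e^{-i\varphi}\sinh\beta\\e^{i\varphi}\sinh\beta&e^{-i\varphi}\cosh\beta\end{bmatrix},\qquad\det S=1.$$
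With $a=\cosh\beta\,|\sin\varphi|$, we have $(\operatorname{tr}S/2)^2-1=\sinh^2\beta-a^2$.

For a far pair, every block has $|\sin\varphi|\ge2\beta$, so $a\ge2\sinh\beta$. Write $\operatorname{tr}S=2\cos\vartheta$ with $0<\vartheta<\pi$. By Cayley–Hamilton,
$$S^t=\cos(t\vartheta)I+\sin(t\vartheta)\frac{S-\cos\vartheta\,I}{\sin\vartheta},\qquad
\frac{\|S-\cos\vartheta\,I\|}{\sin\vartheta}\le\frac{a+\sinh\beta}{\sqrt{a^2-\sinh^2\beta}}\le\sqrt3.$$
Thus $\|S^t\|\le2$ and $\|A^{2t}\|\le2e^{-\eta t}$. The bound for odd powers follows from $\|A\|=e^{2\eta}$.

For a near pair, some block has $a\le\eta$. Then $(\operatorname{tr}S/2)^2-1\ge8\eta^2\ge\sinh^2(2\eta)$, so $\rho(S)\ge e^{2\eta}$ and $\rho(A^2)\ge e^\eta$. $\square$

**Proof of Theorem 2.** *Lower bound.* Take $k=\lfloor s/12\rfloor$ and $N=\lfloor n/(12k)\rfloor$. Replace each complex entry of $A(U_i,V_i)$ by its real $2\times2$ representation. The resulting matrix is unitarily equivalent to the direct sum of $A(U_i,V_i)$ and its complex conjugate. Of its rows, $4k$ depend only on $U_i$ and $4k$ only on $V_i$.

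Form the direct sum of these $N$ real matrices and pad it with zeros to order $n$. Since $4kN\le n/3$, the coordinates can be ordered so that each party knows its own rows.

If some pair is near, the matrix is unstable by Lemma 7. If all pairs are far, its Lyapunov solution satisfies
$$\|X\|\le\sum_{t\ge0}9e^{-\eta t}\le3J\le\tau.$$
Lemma 6 gives the lower bound $cNk^2/\ell^{42}$, which is of order $ns/\ln^{84}s$.

*Upper bound.* If $A$ is $\tau$-stable, (2) and (5) give
$$\|x_t\|\le\sqrt{n\tau}\,e^{-t/(2\tau)}+1/8.$$
So no run reports instability.

Otherwise, take a unit vector $u$ with $u^*A=\lambda u^*$ and $|\lambda|\ge1$. Since $\mathbb E|u^*x_0|^2=1$ and $\mathbb E|u^*x_0|^4\le3$, the Paley–Zygmund inequality gives $|u^*x_0|\ge1/2$ with probability at least $3/16$. Each step satisfies $|u^*x_{t+1}|\ge|u^*x_t|-\xi$. In that event, the run either stops early or ends with $\|x_T\|\ge3/8$. Six runs all fail with probability at most $(13/16)^6<1/3$.

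Each transmitted number has $O(\ln(n\tau))$ bits. The simulation sends $O(nT)$ numbers, and the variant for $\tau>n$ sends $O(n^2)$. $\square$

**Remark 3.** The lower bound survives rounding to $O(\log s)$ bits per entry. Perturb each diagonal block by at most $k^{-9}$ in norm, obtaining $\tilde A$. In the stable case, $X-\tilde AX\tilde A'\succeq I/2$, so $\tilde A$ is $6J$-stable, and $6J\le\tau$. An unstable block is unitarily equivalent to a direct sum of $4\times4$ matrices. Some circle of radius in $[1,e^{\eta/2})$ stays $k^{-2}$ away from its spectrum. The resolvent is $O(k^8)$ on that circle, so an eigenvalue remains outside it.

### C. Proof of Theorem 3

For both lower bounds, choose $k$ and $N$ from $s$ as above. Take real forms and direct sums of the blocks below, and apply Lemma 6.

*Controllability.* Choose $r\in(0,1)$ with $r/(1-r^2)=\sqrt{2/\kappa}/\eta$, and set
$$Y=\begin{bmatrix}0&U^*\\V&0\end{bmatrix},\qquad A=r\begin{bmatrix}Y&0\\0&I\end{bmatrix},\qquad Q=\frac{1-r^2}2\begin{bmatrix}I&I\\I&I\end{bmatrix}.$$
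Pad with $A=0$ and $Q=I$. Since $J\le\tau\sqrt\kappa$, we have $r/(1-r^2)\le\tau/4$. Therefore $1/(1-r^2)\le\tau$, and $A$ is $\tau$-stable.

The eigenvalues $z$ of $Y$ are both square roots of each eigenvalue of $U^*V$. Summing $X=\sum_tA^tQA^{*t}$ shows that the Gramian has eigenvalues
$$\frac12\Big(1\pm\frac{1-r^2}{|1-r^2z|}\Big)=\frac12\Big(1\pm\frac1{\sqrt{1+y}}\Big),\qquad y=\frac{2|1-z|^2}{\kappa\eta^2}.$$
In particular $X\preceq I$. The smaller eigenvalue increases with $y$, is at most $y/4$, and is at least $y/8$ for $y\le1$.

A near pair has some $|1-z|\le\eta$, so $\lambda_{\min}(X)\le1/(2\kappa)$. A far pair has all $|1-z|\ge6\eta$. Then $y\ge8/\kappa$, so $\lambda_{\min}(X)\ge1/\kappa$.

*Definiteness.* Set
$$R_U=\begin{bmatrix}0&U^*\\U&0\end{bmatrix},\qquad K=\begin{bmatrix}R_U&I\\I&R_V\end{bmatrix},\qquad H=\frac{2\cos(2\eta)I-K}4,$$
and pad with the identity. Conjugate $K$ by $\operatorname{diag}(I,U,I,U)$ and diagonalize $U^*V$. Each eigenvalue $e^{i\theta}$, with $|\theta|\le\pi$, gives the adjacency matrix of a four-cycle with total phase $\theta$. Its eigenvalues are $2\cos((\theta+2\pi a)/4)$ for $a=0,1,2,3$, and the largest is $2\cos(\theta/4)$.

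Thus $\|H\|\le1$. A near pair has some $|\theta|\le2\eta$, giving $\lambda_{\min}(H)\le-\eta^2/2$. A far pair has all $|\theta|\ge12\eta$, giving $\lambda_{\min}(H)\ge\eta^2/2$. Finally, $\eta^2/2\ge1/\kappa$.

*Upper bounds.* For definiteness, put $G=(1+1/\kappa)I-H$. Either $\|G\|\le1$, or $G$ has a unit eigenvector $u$ with eigenvalue $\lambda\ge1+2/\kappa$. Let $T_D$ be the Chebyshev polynomial, with $D=O(\sqrt\kappa\ln n)$ chosen so that $T_D(1+2/\kappa)>8\sqrt n$.

From a random sign vector $v_0$, compute $v_1=Gv_0$ and $v_{i+1}=2Gv_i-v_{i-1}$ up to $v_D$, with error at most $1/(4D^2)$ per step. Stop and reject if a norm exceeds $2\sqrt n$.

Errors propagate through Chebyshev polynomials of the second kind of degree below $D$. These are bounded by $D$ on $[-1,1]$ and by $DT_D(\lambda)$ at $\lambda$. So in the first case all norms are at most $\sqrt n+1/4$. In the second case,
$$|u'v_D|\ge T_D(\lambda)\big(|u'v_0|-1/4\big).$$
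Six runs suffice as before. Each product costs $O(n\ln(n\kappa))$ bits.

For controllability, apply this procedure to $H=X-3I/(4\kappa)$, with margin $1/(4\kappa)$. By (2), a product $Xv=\sum_tA^tQA'^tv$ needs only $O(\tau\ln(n\tau\kappa))$ terms. Compute the vectors $A'^tv$ and then use Horner's rule. This takes three products with $A$, $A'$ or $Q$ per term, each costing $O(n)$ numbers. By (2), rounding errors grow only polynomially, so $O(\ln(n\tau\kappa))$ bits per number suffice.

When $s=n$, the parties instead exchange their rounded data and compute locally. $\square$

### D. Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Under Assumption 1, a block reaches a new agent every $B$ slots until all agents have it. Each link carries it at most once in each direction. This proves (i).

For (ii), Alice and Bob simulate the two sides of the cut, and Theorem 2 applies.

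For (iii), place the hard distribution on the rows of the first and last thirds of the path. The expected lower bound of Theorem 2 applies to each of the at least $m/3$ links between them, under this one distribution. Summing gives the lower bound, and (i) gives the upper bound. $\square$

**Proof of Proposition 1.** This is a fooling-set argument. Let $k=\lfloor n/12\rfloor$. If $\|U-I\|<1$, then $\operatorname{Re}\operatorname{tr}U>k/2$, which has Haar probability at most $e^{-c_0k^2/4}$ by (F1). Hence a maximal subset of $\mathbb U(k)$ with pairwise spectral distances at least $1$ has at least $e^{c_0k^2/4}$ elements.

For $U,V$ in this set, use the padded real form of
$$A=\begin{bmatrix}0&I+R_U\\I-R_V&0\end{bmatrix}.$$
The blocks are twice the orthogonal projections onto the graphs of $U$ and $-V$. It follows that $\|A\|=2$ and $\rho(A)=\|U-V\|$. If $U\ne V$, then $A$ is unstable. If $U=V$, then $A^2=0$ and $X=I+AA^*\preceq5I$.

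Fix the randomness so that no unequal pair, and at least two thirds of the equal pairs, are accepted. Two accepted equal pairs cannot share a transcript, since their mixed pair would then be accepted. So there are $e^{\Omega(n^2)}$ transcripts. $\square$

## V. Conclusion

The communication needed for the Lyapunov tests of stability and controllability has been determined up to polylogarithmic factors. For stability it is governed by the norm of the Lyapunov solution. Once that norm reaches the dimension, the one-bit answer costs nearly as much as the whole system matrix. The logarithmic exponents have not been optimized, and the lower bounds are asymptotic, worst-case statements. Finding the exact logarithmic factors remains open.
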